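# A SHORT PROOF OF THE CHANGE-POINT RATE UNDER ORDINARY SMOOTH MEASUREMENT ERROR

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Suppose that a bounded density is Lipschitz apart from one jump, and that it is sampled with additive errors whose known characteristic function has modulus of order $(1+|\omega|)^{-\alpha}$, $\alpha\ge1$. Neumann showed that a scanning estimator locates the jump with root mean squared error $O(n^{-1/(\alpha+3/2)})$, uniformly over such a class. We give a short proof for the same estimator under the same assumptions. It rests on one Taylor expansion and two moment bounds, and needs no grids, peeling or exponential inequalities. It also covers errors-in-variables regression, provided that the design density is Lipschitz and bounded below on the search interval and the response has a bounded conditional eighth moment. We include proofs of the matching lower bounds, which require in addition that the error density be smooth outside a compact interval.

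## 1. INTRODUCTION

A jump of an otherwise Lipschitz function can be located at the rate $n^{-1}$ from direct observations; see Korostelev (1987). Measurement error slows this down, as it slows down estimation of the function itself; see Fan (1991) and Fan and Truong (1993). Neumann (1997) proved that the optimal rate becomes $n^{-1/(\alpha+3/2)}$ when the degree of ill-posedness is $\alpha\ge 1$. We follow the Weierstrass Institute preprint version of that paper, and our Theorems 2.1, 3.1, 4.1 and 4.2 carry the numbers they have there.

Most of the work in Neumann's proof goes into the upper bound. The estimator is first localized by a grid argument. The remaining region is cut into intervals whose length is the target rate. On each of them the noise is split into four terms with the help of a second grid, and the resulting tail probabilities are summed. Bernstein's inequality is used four times, and large deviation bounds of Nagaev replace it in the regression model.

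Goldenshluger, Tsybakov and Zeevi (2006) treat the white noise analogue, also for smoother classes. They use a different, two-stage estimator and tail bounds for suprema of Gaussian processes; see also Goldenshluger, Juditsky, Tsybakov and Zeevi (2008). In the density model, Delaigle and Gijbels (2006) obtain the limit law and approximations to the mean squared error of an estimator closely related to Neumann's.

We show that the uniform risk bound needs no fine control of a stochastic process. After rescaling, the scan statistic is a fixed peak plus a remainder. If the remainder and its second derivative are below a fixed constant, the error of the estimator is controlled by the slope of the remainder at the true change-point. The random part of this slope is a single sample mean. A crude bound suffices to show that the exceptional event is rare.

The tools are classical. Parzen (1962) studied the mode of a kernel density estimate by a Taylor expansion, bounding suprema through the empirical characteristic function. We borrow both devices; for modes in deconvolution see also Rachdi and Sabre (2000). Our contribution is the observation that, with an eighth moment, these devices give Neumann's uniform bound on the quadratic risk in both models at once.

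The lower bounds are included to make the account of optimality complete. There we follow Neumann's scheme, with minor streamlining, and claim no new idea.

## 2. LOCATING THE JUMP IN THE DECONVOLUTION PROBLEM

We observe
$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n. \tag{2.1}$$
All $X_j$ and $\varepsilon_j$ are independent. The $X_j$ have an unknown density $f_X$, and the $\varepsilon_j$ have a known density $f_\varepsilon$.

Fix $a<b$ and positive constants $C_1,C_2,C_3$. Let $\mathcal F$ consist of the functions $f$ with $|f|\le C_1$ for which there is a point $\vartheta_0\in[a,b]$ such that
$$|f(\vartheta_0-)-f(\vartheta_0+)|\ge C_2,\qquad |f(x)-f(y)|\le C_3|x-y|\quad\text{if }\vartheta_0\notin[x,y].$$
We write $\hat g(\omega)=\int g(x)e^{i\omega x}dx$. The letter $C$ denotes positive constants that depend only on the quantities fixed in the assumptions. The error density and a test function $\varphi$ are subject to the following conditions.

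**(A1)** For some $\alpha\ge1$ and $C_4,C_5>0$,
$$C_4(1+|\omega|)^{-\alpha}\le|\hat f_\varepsilon(\omega)|\le C_5(1+|\omega|)^{-\alpha}\qquad\text{for all }\omega.$$

**(A2)**
- (i) $\varphi$ is continuous and compactly supported.
- (ii) $\varphi$ is odd, and nonnegative on $(-\infty,0)$.
- (iii) $(1+|\omega|)^{\alpha+2}\hat\varphi(\omega)$ belongs to $L_1\cap L_2$. In particular, $\varphi$ is twice continuously differentiable.
- (iv) $\varphi'(0)\ne0$.

An example is $\varphi(x)=-x\exp(-1/(1-x^2))\,1\{|x|<1\}$.

For a bandwidth $h=h_n$ put
$$k(u)=\frac{\hat\varphi(u)}{2\pi\hat f_\varepsilon(-u/h)},\qquad \gamma_\vartheta(y)=\int e^{iu(\vartheta-y)/h}\,k(u)\,du. \tag{2.2}$$
The function $\gamma_\vartheta$ is real, because $k(-u)=\overline{k(u)}$. Fubini's theorem and Fourier inversion give
$$E\gamma_\vartheta(x+\varepsilon)=\varphi\big((x-\vartheta)/h\big). \tag{2.3}$$
Neumann's estimator is any measurable choice of
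$$\hat\vartheta_0\in\arg\max_{\vartheta\in[a,b]}|T_\vartheta|,\qquad T_\vartheta=\frac1n\sum_{j=1}^n\gamma_\vartheta(Y_j). \tag{2.4}$$

Our analysis starts from a deterministic statement about a perturbed peak.

**Lemma 2.1.** *Let $\kappa>0$, and let $Q:\mathbb R\to[0,\infty)$ satisfy $Q(0)-Q(t)\ge\kappa\min(t^2,1)$ for all $t$. Let $R$ be a real, twice continuously differentiable function with $\|R\|_\infty+\|R''\|_\infty<\kappa/2$. Then*
$$|Q(t)+R(t)|\ge|Q(0)+R(0)|\quad\text{implies}\quad |t|\le 2|R'(0)|/\kappa.$$

We shall apply this to the function $t\mapsto h^{-1}T_{\vartheta_0+ht}$. For the bandwidth below, $R'(0)$ is of order $h$, and the hypothesis on $R$ fails with probability $O(h^4)$. Each of these contributes $O(h^4)$ to the quadratic risk. Put
$$\Delta_n=n^{-1/(\alpha+3/2)}.$$

**Theorem 2.1.** *Let (A1) and (A2) hold, and let $h_n\asymp n^{-1/(2\alpha+3)}$. Then*
$$\sup_{f_X\in\mathcal F}E_{f_X}(\hat\vartheta_0-\vartheta_0)^2\le C\Delta_n^2.$$

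*Remark 1.* Only the left inequality in (A1) enters the proof. The right one is needed for the lower bounds.

## 3. LOCATING THE JUMP IN ERRORS-IN-VARIABLES REGRESSION

Now let $(X_j,Z_j)$ be i.i.d. pairs, independent of the errors $\varepsilon_j$. We observe $(Y_j,Z_j)$, with $Y_j$ as in (2.1). The target is the change-point $\vartheta_0$ of $m(x)=E(Z\mid X=x)$, where $m\in\mathcal F$. The estimator is
$$\hat\vartheta_0\in\arg\max_{\vartheta\in[a,b]}|T_\vartheta|,\qquad T_\vartheta=\frac1n\sum_{j=1}^nZ_j\gamma_\vartheta(Y_j). \tag{3.1}$$
It reduces to (2.4) when $Z\equiv1$. For fixed positive constants $C_6,C_7,C_8$ we assume:

**(A3)** $f_X$ is Lipschitz with constant $C_6$, and $f_X\ge C_7$ on $[a,b]$.

**(A4)** $\sup_yE(Z^8\mid Y=y)\le C_8$.

Neumann asks for a conditional moment of sufficiently high order. Condition (A4) makes the order explicit.

**Theorem 3.1.** *Let (A1) and (A2) hold, and let $h_n\asymp n^{-1/(2\alpha+3)}$. Then*
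$$E(\hat\vartheta_0-\vartheta_0)^2\le C\Delta_n^2,$$
*uniformly over all laws of $(X,Z)$ that satisfy $m\in\mathcal F$, (A3) and (A4).*

## 4. LOWER BOUNDS FOR THE LOCATION OF THE JUMP

We use the two-point method; cf. Le Cam (1973) and Donoho and Liu (1987). Let $p_1,p_2$ be two possible densities of a single observation, corresponding to change-points $\vartheta_1,\vartheta_2$. Their Hellinger distance $H$ satisfies
$$H^2=\int(\sqrt{p_1}-\sqrt{p_2})^2\le\int\min\Big\{\frac{(p_2-p_1)^2}{p_1},\,|p_2-p_1|\Big\}, \tag{4.1}$$
where a quotient with denominator zero is read as $+\infty$.

For any estimator $\tilde\vartheta$ we have $|\vartheta_1-\vartheta_2|\le|\tilde\vartheta-\vartheta_1|+|\tilde\vartheta-\vartheta_2|$. Integrating against $(p_1^{\otimes n}p_2^{\otimes n})^{1/2}$ and using the Cauchy–Schwarz inequality gives
$$|\vartheta_1-\vartheta_2|\,(1-H^2/2)^n\le\sum_{i=1}^2\big(E_i(\tilde\vartheta-\vartheta_i)^2\big)^{1/2}. \tag{4.2}$$
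It therefore suffices to have $|\vartheta_1-\vartheta_2|\asymp\Delta_n$ and $H^2=O(n^{-1})$.

**4.1. The deconvolution problem.** We consider the following setting.

**(A5)**
- (i) $f_\varepsilon$ satisfies (A1). For some integer $\beta\ge2\alpha+1$, it has an integrable derivative of order $\beta$ outside some compact interval $[c,d]$.
- (ii) $f_1\in\mathcal F$ is a fixed density with change-point $\vartheta_1$, and $f_1*f_\varepsilon>0$ on $[\vartheta_1+c,\vartheta_1+d]$.
- (iii) For large $n$, $f_{2,n}=f_1+w_n$ is a density with a single jump, at a distance $\asymp\Delta_n$ from $\vartheta_1$. For some $h\asymp\Delta_n^{1/2}$,
$$\operatorname{supp}w_n\subseteq[\vartheta_1-h,\vartheta_1+h],\qquad \|w_n\|_1\le Ch^2,\qquad \int x^jw_n(x)\,dx=0\quad(0\le j<\beta).$$

This covers both of Neumann's sets of conditions. Since $(f_1*f_\varepsilon)(y)=Ef_1(y-\varepsilon)$, part (ii) holds if $f_1$ is positive everywhere. It also holds if $f_1>0$ on $(-\infty,\vartheta_1)$ and $P(\varepsilon>d)>0$, which is the case of a support endpoint. Part (iii) lists the properties of Neumann's perturbation. The next lemma supplies such a perturbation independently.

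**Lemma 4.1.** *For every density $f_1\in\mathcal F$, integer $\beta\ge1$ and $\tau>0$, there is a sequence $f_{2,n}$ as in (A5)(iii) with the following properties for large $n$. Its jump has the same height as that of $f_1$. Its supremum and its Lipschitz constant off the jump exceed those of $f_1$ by at most $\tau$.*

**Lemma 4.2.** *Let (A5) hold, and put $q=f_1*f_\varepsilon$ and $r_n=w_n*f_\varepsilon$. Then*
$$\int\min\{r_n^2/q,\,|r_n|\}=O(n^{-1}).$$

Taking $p_1=q$ and $p_2=q+r_n$ in (4.1) and (4.2), we obtain the lower bound.

**Theorem 4.1.** *Under (A5),*
$$\liminf_{n\to\infty}\ \inf_{\tilde\vartheta}\ \max_{f_X\in\{f_1,f_{2,n}\}}\Delta_n^{-2}E_{f_X}(\tilde\vartheta-\vartheta_0)^2>0.$$

*Remark 2.* Suppose that $C_2<C_1$ and $C_2^2<2C_3$. (The corresponding weak inequalities are necessary for $\mathcal F$ to contain a density.) Then both hypotheses can be chosen in $\mathcal F$ without enlarging its constants. Let $\vartheta_1=(a+b)/2$ and $C_2^2/2<\lambda<C_3$. The triangle
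$$\big(C_2-\lambda(\vartheta_1-x)\big)_+\,1\{x\le\vartheta_1\}$$
has mass less than one. Complete it to a density $f_1$ by adding a multiple of a normal density of large variance. Then $0<f_1$, $\sup f_1<C_1$, and the Lipschitz constant off the jump is less than $C_3$. Lemma 4.1 with small $\tau$ gives $f_{2,n}\in\mathcal F$ for large $n$. Hence, under (A5)(i), the minimax quadratic risk over the densities in $\mathcal F$ is of exact order $\Delta_n^2$.

**4.2. Errors-in-variables regression.** Like Neumann, we transfer the preceding pair to regression by a device of Fan and Truong (1993). Take fixed densities $f_0,g_0$ and a fixed function $g_1$. For $m\in\{f_1,f_{2,n}\}$, let $(X,Z)$ have the density
$$f_0(x)\,[g_0(z)+m(x)g_1(z)]. \tag{4.3}$$

**(A6)**
- (i) $f_0\ge f_1/C$, and $f_0$ is constant near $\vartheta_1$.
- (ii) $\int zg_0(z)\,dz=\int g_1(z)\,dz=0$ and $\int zg_1(z)\,dz=1$.
- (iii) $g_0\ge2\|f_1\|_\infty|g_1|$, and (4.3) is nonnegative.

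Nonnegativity is automatic if $\|f_{2,n}\|_\infty\le2\|f_1\|_\infty$. By (ii), the design density is $f_0$ and the regression function is $m$. By (i) and (iii), the two densities of $(Y,Z)$ satisfy, for large $n$,
$$p_1(y,z)\ge\tfrac12g_0(z)(f_0*f_\varepsilon)(y)\ge g_0(z)q(y)/C,$$
$$|p_2(y,z)-p_1(y,z)|=f_0(\vartheta_1)\,|g_1(z)r_n(y)|\le Cg_0(z)|r_n(y)|.$$
The integrand on the right of (4.1) is thus at most $Cg_0(z)\min\{r_n^2/q,|r_n|\}(y)$. Lemma 4.2 gives $H^2=O(n^{-1})$, and (4.2) yields the following result.

**Theorem 4.2.** *Under (A5) and (A6), for the two laws (4.3),*
$$\liminf_{n\to\infty}\ \inf_{\tilde\vartheta}\ \max_{m\in\{f_1,f_{2,n}\}}\Delta_n^{-2}E_m(\tilde\vartheta-\vartheta_0)^2>0.$$

For the pair of Remark 2, take $f_0(x)\propto\min(1,e^{1-|x-\vartheta_1|})$. With $A=4C_1$, let $g_0$ be uniform on $[-A,A]$ and let $g_1(z)=A^{-2}\operatorname{sgn}(z)1\{|z|\le A\}$. Then (A6) holds, and so do (A3) and (A4) with suitable constants.

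## 5. PROOFS

*Proof of Lemma 2.1.* Put $S=Q+R$. Since $Q\ge0$ and $Q(0)\ge\kappa$, we have $S(0)>\kappa/2$ and $S(t)>-\kappa/2$. So $|S(t)|\ge|S(0)|$ forces $S(t)\ge S(0)$, whence
$$\kappa\min(t^2,1)\le R(t)-R(0)<\kappa.$$
Thus $|t|<1$. Taylor's formula now gives $\kappa t^2\le|t||R'(0)|+\kappa t^2/4$, and the claim follows. $\square$

*Proof of Theorems 2.1 and 3.1.* In the deconvolution problem put $Z\equiv1$ and $m\equiv1$. In both models $f_X$ is bounded, since a density with Lipschitz constant $C_6$ cannot exceed $\sqrt{C_6}$. Hence $f_Y=f_X*f_\varepsilon$ is bounded too, and the assumptions give
$$EZ^8\le C,\qquad E(Z^2\mid Y=y)f_Y(y)\le C, \tag{5.1}$$
$$m(x)f_X(x)=J\,1\{x<\vartheta_0\}+\ell(x)\qquad(x\ne\vartheta_0), \tag{5.2}$$
where $|J|\ge1/C$ and $\ell$ is Lipschitz on $\mathbb R$ with constant $C$. Nothing else about the law of $(X,Z)$ will be used. Changing the sign of $Z$ leaves the estimator unchanged, so we may assume $J>0$.

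(i) *Peak and bias.* Let $S(t)=h^{-1}T_{\vartheta_0+ht}$ for $t\in\mathbb R$. By (2.3) and (5.2), $S=Q+B+N$, where
$$Q(t)=J\int_{-\infty}^{-t}\varphi(s)\,ds,\qquad B(t)=\int\varphi(s-t)\,\ell(\vartheta_0+hs)\,ds,\qquad N=S-ES.$$
By (A2)(ii), $Q(t)=J\int_{|t|}^\infty|\varphi|\ge0$. Since $\varphi'(0)\neq0$, there is a constant $\kappa\ge1/C$ with
$$Q(0)-Q(t)=J\int_0^{|t|}|\varphi(s)|\,ds\ge\kappa\min(t^2,1).$$
Each of $\varphi,\varphi',\varphi''$ has compact support and integral zero. Therefore, for $j=0,1,2$ and all $t$,
$$|B^{(j)}(t)|=\Big|\int\varphi^{(j)}(s)\big[\ell(\vartheta_0+ht+hs)-\ell(\vartheta_0+ht)\big]ds\Big|\le Ch. \tag{5.3}$$

(ii) *Noise.* By (A1), $|k(u)|\le Ch^{-\alpha}(1+|u|)^\alpha|\hat\varphi(u)|$. So (A2)(iii) gives
$$\int(1+u^2)|k(u)|\,du\le Ch^{-\alpha},\qquad \int u^2|k(u)|^2du\le Ch^{-2\alpha}. \tag{5.4}$$
Let $\xi_j(u)$ be $Z_je^{iu(\vartheta_0-Y_j)/h}$ minus its mean, and put $\zeta(u)=n^{-1}\sum_j\xi_j(u)$. By (2.2),
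$$N(t)=h^{-1}\int e^{iut}k(u)\zeta(u)\,du.$$
For each sample $\zeta$ is bounded, so by (5.4) we may differentiate twice under the integral sign.

Expand $|\sum\xi_j|^8=(\sum\xi_j)^4(\sum\bar\xi_j)^4$. A term has mean zero unless each of its indices occurs at least twice. There are $O(n^4)$ such terms, and their means are bounded by (5.1) and Hölder's inequality. Hence $E|\zeta(u)|^8\le Cn^{-4}$ for every $u$. Since
$$\|N\|_\infty+\|N''\|_\infty\le h^{-1}\int(1+u^2)|k(u)|\,|\zeta(u)|\,du,$$
Minkowski's inequality, (5.4) and $n^{-1}\asymp h^{2\alpha+3}$ yield
$$E\big(\|N\|_\infty+\|N''\|_\infty\big)^8\le C\big(n^{-1/2}h^{-\alpha-1}\big)^8\le Ch^4. \tag{5.5}$$

Next, $N'(0)$ is the centred average of the variables $h^{-1}Z_j\psi((\vartheta_0-Y_j)/h)$, where $\psi(x)=\int iu\,e^{iux}k(u)\,du$. By (5.1), Plancherel's identity and (5.4),
$$EN'(0)^2\le\frac{C}{nh}\|\psi\|_2^2\le Cn^{-1}h^{-2\alpha-1}\le Ch^2. \tag{5.6}$$

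(iii) *Conclusion.* Put $R=B+N$ and $W=\|R\|_\infty+\|R''\|_\infty$. By (5.3), (5.5) and (5.6), we have $ER'(0)^2\le Ch^2$ and $EW^8\le Ch^4$. The point $t=(\hat\vartheta_0-\vartheta_0)/h$ satisfies $|S(t)|\ge|S(0)|$. Apply Lemma 2.1 on the event $\{W<\kappa/2\}$, and Markov's inequality to its complement. This gives
$$E(\hat\vartheta_0-\vartheta_0)^2\le\frac{4h^2}{\kappa^2}\,ER'(0)^2+(b-a)^2\Big(\frac2\kappa\Big)^8EW^8\le Ch^4\le C\Delta_n^2.\qquad\square$$

*Proof of Lemma 4.1.* After a translation and possibly a reflection, we have $\vartheta_1=0$ and $J=f_1(0-)-f_1(0+)>0$. Take $f_1$ to be left-continuous. Let $h=\Delta_n^{1/2}$, fix $\eta>0$, and put $v=J\,1_{(0,\eta h^2]}$. Adding $v$ to $f_1$ moves the jump to $\eta h^2$. It preserves the height of the jump and the Lipschitz bound off the jump, and raises the supremum by $O(h^2)$ at most.

Choose a Lipschitz function $K$ supported in $[-1,-1/2]$, with $\int K=1$ and $\int x^jK(x)\,dx=0$ for $1\le j<\beta$. A tent function times a polynomial of degree less than $\beta$ will do, because the linear system for the coefficients has a positive definite Gram matrix. Put
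$$w_n=v-v*K_h,\qquad K_h=h^{-1}K(\cdot/h).$$
Convolution with $K_h$ preserves moments of order less than $\beta$, so these moments of $w_n$ vanish. Since $\|v\|_1=J\eta h^2$,
$$\|w_n\|_1\le Ch^2,\qquad \|v*K_h\|_\infty\le J\eta h\|K\|_\infty,\qquad \operatorname{Lip}(v*K_h)\le J\eta\operatorname{Lip}(K).$$
For large $n$, the function $v*K_h$ is supported in $[-h,0)$, where $f_1\ge J-C_3h$. Hence $w_n$ is supported in $[-h,h]$, and $f_1+w_n$ is nonnegative with integral one. It remains to choose $\eta$ with $J\eta\operatorname{Lip}(K)\le\tau$. $\square$

*Proof of Lemma 4.2.* We may take $\vartheta_1=0$. The function $q$ is continuous, being the convolution of a bounded and an integrable function. By (A5)(ii), it is bounded away from zero on $I=[c-\delta,d+\delta]$ for some $\delta>0$. It suffices to show that $\|r_n\|_2^2$ and $\int_{\mathbb R\setminus I}|r_n|$ are $O(h^{2\alpha+3})$.

Consider the $\beta$-fold primitive of $w_n$,
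$$V(x)=\int_{-\infty}^x\frac{(x-s)^{\beta-1}}{(\beta-1)!}\,w_n(s)\,ds.$$
By the moment conditions it vanishes outside $[-h,h]$, so $\|V\|_1\le(2h)^\beta\|w_n\|_1\le Ch^{\beta+2}$. Consequently
$$|\hat w_n(\omega)|\le\min\{\|w_n\|_1,\,|\omega|^\beta\|V\|_1\}\le Ch^2\min\{1,|h\omega|^\beta\}.$$
Plancherel's identity and (A1) give
$$\|r_n\|_2^2\le Ch^4\int\min\{1,|h\omega|^{2\beta}\}\,|\omega|^{-2\alpha}d\omega\le Ch^{2\alpha+3},$$
where the integral converges because $\beta>\alpha>1/2$.

Finally, if $h<\delta$ and $y\notin I$, integration by parts gives $r_n(y)=\int_{-h}^hV(s)f_\varepsilon^{(\beta)}(y-s)\,ds$. Therefore
$$\int_{\mathbb R\setminus I}|r_n|\le\|V\|_1\int_{\mathbb R\setminus[c,d]}|f_\varepsilon^{(\beta)}|\le Ch^{\beta+2}\le Ch^{2\alpha+3}.\qquad\square$$
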